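# Optimal rates for estimating bilateral symmetry from pixel averages: edges, aliasing and the exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the reflection axis of an image on the unit disc can be estimated from noisy averages over square pixels of width $\Delta$. The image is unknown, bounded, of bounded variation and zero near the boundary of the disc, and the axis passes through the origin. Bissantz, Holzmann and Pawlak (2010) obtained an error of order $\Delta$ from a fixed number of Zernike moments. We show that if the axis is unique and the image has an edge which is not concentric with the disc, a tapered version of their estimator with degrees up to $\Delta^{-2/3}$ has an error of order $\Delta^{4/3}$. Under Gaussian noise, no faster rate is possible, in the local minimax sense, around any image whose axis is not one of the four symmetry axes of the pixel grid. The lower bound moves intensity across the image by alternating between the grid and its mirror image. Up to a logarithmic factor, the minimax rate is the same for binary images. Finally, for images with edges whose axis is known to lie within an angle $\gamma$ of a grid axis, we find the exact order of the Gaussian minimax risk for every $\gamma$.

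*Key words:* Image analysis, semiparametric estimation, reflection symmetry, minimax lower bound, bounded variation, Zernike polynomials.

## 1. Introduction

A symmetry axis is a global feature of an image, and one may hope to locate it far more precisely than any single detail. Statistical inference on the symmetry of noisy digital images was developed by Bissantz, Holzmann and Pawlak (2009, 2010), who were motivated by confocal microscopy. In the second of these papers, the angle of the axis is estimated by comparing a truncated Zernike expansion with its reflection. For pixels of width $\Delta$ and images of bounded variation the error is $O_P(\Delta)$, the usual parametric order, and the question of optimality is left open. Recent work on related questions includes Cholaquidis et al. (2025), on the symmetry axes of a distribution, and Sharon and Xu (2026), on symmetry detection in multi-reference alignment.

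For smooth signals in one dimension, the semiparametric theory of symmetry centers and shifts is well developed; see Dalalyan, Golubev and Tsybakov (2006) and Gamboa, Loubes and Maza (2007). Images, however, have edges, and the parametric order is then no longer the benchmark. Arias-Castro and Zheng (2020) obtain faster rates for a known discontinuous template under random design. They suggest that the root-$n$ rate is also suboptimal when such a template is unknown. On a grid there is a competing effect, since point values do not locate an edge below the pixel width [cf. Korostelev and Tsybakov (1993) and, for noise-free registration, Savari (2024)]. But a detector integrates over its pixels, and an integral does respond to subpixel displacements.

In this paper we find the best possible accuracy for pixel-integrated data. For images with edges, the order $\Delta$ improves to $\Delta^{4/3}$, and the Zernike contrast achieves this after two small modifications. Our main result is that the improvement stops there. A matching lower bound holds in arbitrarily small neighborhoods of *every* bounded symmetric image of bounded variation, supported inside the field of view, whose axis is oblique to the grid. No arithmetic condition on the angle is involved. The reason is that the pixel grid and its mirror image overlap. This allows a symmetric perturbation to pass intensity from one pixel to the next without changing any other pixel.

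If the axis is known to be within $o(\Delta)$ of a symmetry axis of the grid, this mechanism weakens and faster rates appear. We determine the whole transition. To our knowledge, neither these rates nor the lower bound construction have appeared before.

Several of our tools are borrowed. Weighted contrasts are used in the one-dimensional papers cited above. The dyadic routing of mass is familiar from branched transport [Xia (2003)]. The reductions to two hypotheses and to sparse mixtures are standard [Tsybakov (2009), Ingster and Suslina (2003)].

Section 2 contains the observation model and the facts on Zernike polynomials that we need. In Section 3 we define the estimator and state the upper and lower bounds. Section 4 treats axes close to those of the grid, and Section 5 concludes. Proofs are given in the Appendix.

## 2. Zernike moments and pixel averages

Let $D$ be the unit disc, with points $x=(x_1,x_2)$ and polar coordinates $(\rho,\theta)$. Fix $0<\rho_0<\rho_1<1$ and put $D_i=\{|x|\le\rho_i\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. Rotations and reflections act by
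$$R_tf(\rho,\theta)=f(\rho,\theta-t),\qquad \tau_\beta f(\rho,\theta)=f(\rho,2\beta-\theta),$$
so that $R_t\tau_\beta=\tau_{\beta+t/2}$. The distance modulo $\pi$ between two angles is $d(\beta,\beta')$. Positive constants $c,C$ may change from line to line, and $\ell_\Delta=\log(1/\Delta)$.

### 2.1. Zernike polynomials

For $|q|\le p$ with $p-|q|$ even, the Zernike polynomial $V_{pq}$ has degree $p$ and is the product of $e^{iq\theta}$ and a real function of $\rho$. These polynomials form an orthogonal basis of $L_2(D)$, with $\|V_{pq}\|^2=n_p=\pi/(p+1)$. The moments of $f$ are $A_{pq}(f)=\langle f,V_{pq}\rangle$, and $S_N$ denotes the projection onto degrees $p\le N$.

The differential equation of Zernike (1934) states that $V_{pq}$ is an eigenfunction, with eigenvalue $p(p+2)$, of the form $\int_D(|\nabla g|^2-|x\cdot\nabla g|^2)$. Hence
$$\|g-S_Ng\|_{L_2(D)}\le \frac{\|\nabla g\|}{N},\qquad \int_D(1-|x|^2)|\nabla S_Ng|^2\le N(N+2)\|S_Ng\|^2. \tag{1}$$
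We also use the Cesàro means of order two,
$$C_Nf=\sum_{p\le N}\lambda_pn_p^{-1}\sum_qA_{pq}(f)V_{pq},\qquad \lambda_p=\frac{(N-p+1)(N-p+2)}{(N+1)(N+2)}.$$
For Lebesgue measure on the disc, Cesàro means of any order greater than one are uniformly bounded in the supremum norm [Dai and Xu (2009), Theorem 2.4]. Thus
$$\sup_D|C_Nf|\le C\|f\|_\infty . \tag{2}$$

### 2.2. Images of bounded variation

By an *image* we mean a real function $f$ on $\mathbb R^2$ which vanishes outside $D_0$ and satisfies
$$\|f\|_*=\|f\|_\infty+\mathrm{TV}(f)<\infty .$$
Here $\mathrm{TV}(f)$ is the total mass of the distributional gradient. The following facts are standard; see Ambrosio, Fusco and Pallara (2000). First,
$$\|f-R_tf\|_1\le|t|\,\mathrm{TV}(f),\qquad \|f-R_tf\|^2\le2|t|\,\|f\|_\infty\mathrm{TV}(f). \tag{3}$$
Second, let $k$ be a smooth radial probability density supported in $D$, and put $k_h=h^{-2}k(\cdot/h)$ and $f_h=k_h*f$. If $\|f\|_*\le L$, then
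$$\|f-f_h\|^2\le2L^2h,\qquad\|\nabla f_h\|_1\le L,\qquad\|\nabla f_h\|_\infty+\|\nabla^2f_h\|_1\le CL/h. \tag{4}$$
In particular, $\|\nabla f_h\|^2\le CL^2/h$.

### 2.3. Observations

The plane is divided into square pixels $\Pi$ of width $\Delta$, with sides parallel to the coordinate axes. The origin is the center or a corner of a pixel. For every pixel with center in $D$ we observe
$$Z_\Pi=\Delta^{-2}\int_\Pi f+\sigma\epsilon_\Pi . \tag{5}$$
The $\epsilon_\Pi$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The noise level $\sigma>0$ is fixed, except in Theorems 1 and 2 and in (10). There it may depend on $\Delta$, provided that it stays bounded and $\sigma/\Delta\to0$.

Let $P$ replace a function by its average on each pixel. The Poincaré inequality gives
$$\|g-Pg\|_1\le C\Delta\,\mathrm{TV}(g),\qquad \|g-Pg\|_r\le C\Delta\|\nabla g\|_r,\quad r=2,\infty. \tag{6}$$
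The grid is invariant under $\tau_\beta$ for $\beta\in(\pi/4)\mathbb Z$. We call these four axes *grid axes*, and all others *oblique*.

**Remark 1.** Bissantz, Holzmann and Pawlak (2010) state their model for the values of $f$ at the pixel centers. They note that the data may be averages, as in their microscopy application, and neglect the difference. At the accuracy considered here, the difference matters. A rectangle symmetric about the $x_1$-axis, with sides on pixel boundaries, has the same point values as its rotation by $\Delta/4$. For point values, therefore, their order $\Delta$ cannot be improved uniformly, even without noise.

## 3. Reflection estimation for images with edges

### 3.1. The contrast function

If $\tau_{\beta^*}f=f$, the contrast $M(\beta,f)=\|f-\tau_\beta f\|^2$ equals $\|f-R_tf\|^2$ with $t=2(\beta-\beta^*)$. For smooth $f$ it is quadratic near $\beta^*$. An edge makes it grow linearly, and we measure this by
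$$\kappa(f)=\inf_{0<|t|\le\pi}\frac{\|f-R_tf\|^2}{|t|}.$$

**Assumption 1.** The image $f$ is invariant under a reflection $\tau_{\beta^*}$, and $\kappa(f)>0$.

The axis is then unique. Let $\mathcal F(L,\kappa)$ be the class of such images with $\|f\|_*\le L$ and $\kappa(f)\ge\kappa$. The assumption is stable under perturbations, since by (3)
$$\bigl|\kappa(f+g)^{1/2}-\kappa(f)^{1/2}\bigr|\le\bigl(2\|g\|_\infty\mathrm{TV}(g)\bigr)^{1/2}. \tag{7}$$

**Remark 2.** The restriction of an image to almost every circle $|x|=\rho$ has bounded variation. Say that $f$ *has an edge* if this restriction has a jump for a set of radii of positive measure. Then $\liminf_{t\to0}\|f-R_tf\|^2/|t|>0$ by Fatou's lemma. If, in addition, $f$ has a unique reflection axis, the continuous function $\|f-R_tf\|$ has no zero with $0<|t|\le\pi$. So Assumption 1 holds. An example that we use repeatedly is the indicator of the union $E_*$ of the two discs of radius $\rho_0/10$ with centers $(\rho_0/2)e^{\pm i\pi/8}$.

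### 3.2. Estimation

Let $\chi$ be a smooth radial function with $0\le\chi\le1$, equal to one on $D_0$ and to zero outside $D_1$. Put
$$\hat A_{pq}=\sum_\Pi Z_\Pi\int_\Pi\chi\overline{V_{pq}},\qquad \hat M_N(\beta)=\sum_{p\le N}\lambda_pn_p^{-1}\sum_q\bigl|\hat A_{pq}-e^{-2iq\beta}\hat A_{p,-q}\bigr|^2, \tag{8}$$
and let $\hat\beta_N$ minimize $\hat M_N$ over $[0,\pi)$. Apart from the window $\chi$ and the weights $\lambda_p$, this is the estimator of Bissantz, Holzmann and Pawlak (2010).

**Theorem 1.** *In model (5), let $N\asymp(\sigma/\Delta)^{2/3}$. For all $L,\kappa>0$ there is a constant $C$ such that, for sufficiently small $\Delta$,*
$$\sup_{f\in\mathcal F(L,\kappa)}E_f\,d(\hat\beta_N,\beta^*)\le C\sigma^{2/3}\Delta^{4/3}. \tag{9}$$

The edges need not be smooth, and the estimator uses neither $L$ nor $\kappa$.

### 3.3. Lower bounds

The next theorem shows that no image with an oblique axis permits a faster local rate.

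**Theorem 2.** *Suppose that the noise in (5) is Gaussian. Let $f_0$ be any image which is supported in the interior of $D_0$ and is symmetric about an oblique axis $\beta_0$. For every $r>0$ there is $c>0$ with the following property. For sufficiently small $\Delta$ and $\delta=c\sigma^{2/3}\Delta^{4/3}$, there is an image $f_1$, symmetric about $\beta_1=\beta_0+\delta$, such that*
$$\|f_1-R_\delta f_0\|_*\le r$$
*and the laws of the data under $f_0$ and $f_1$ have variational distance at most $1/4$. Consequently, every estimator satisfies*
$$\max_{i=0,1}P_{f_i}\bigl(d(\hat\beta,\beta_i)\ge\delta/2\bigr)\ge3/8 .$$

Take for $f_0$ a small multiple of $R_{\beta_0}1_{E_*}$ and use (7). Together with Theorem 1, this shows that for Gaussian noise, every $L>0$ and $0<\kappa\le\kappa_0(L,\rho_0)$,
$$\inf_{\hat\beta}\sup_{f\in\mathcal F(L,\kappa)}E_f\,d(\hat\beta,\beta^*)\asymp\sigma^{2/3}\Delta^{4/3}. \tag{10}$$

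**Remark 3.** The exponent arises as follows. A rotation by $\delta$ displaces a mass of order $\delta$. If this mass is spread over a distance $h$, the noise conceals it as long as $\delta\lesssim\sigma\Delta\sqrt h$. Spreading it by a symmetric perturbation costs total variation of order $\delta h/\Delta^2$. The largest $\delta$ compatible with both restrictions is of order $\sigma^{2/3}\Delta^{4/3}$.

The alternative $f_1$ depends on $\Delta$, whereas the rate of Bissantz, Holzmann and Pawlak (2010) is stated for a fixed image. The lower bound also has a version of that kind. Let $\mathcal B$ be the $\|\cdot\|_*$-closure of the $\tau_0$-invariant images supported in the interior of $D_0$. We parametrize symmetric images as $f=R_\beta g$, with $(\beta,g)$ in the complete metric space $\mathcal X=(\mathbb R/2\pi\mathbb Z)\times\mathcal B$.

**Corollary 1.** *Let the noise be Gaussian and $\Delta=2/m$, $m\to\infty$. On an open dense subset of $\mathcal X$, the estimator of Theorem 1 has error $O_P(\Delta^{4/3})$. For any sequence of estimators and any $a_m=o(\Delta^{4/3})$, the subset of $\mathcal X$ on which the error is $O_P(a_m)$ is of first Baire category.*

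The perturbation in Theorem 2 uses intermediate gray levels. Excluding them does not change the exponent.

**Theorem 3.** *Let the noise be Gaussian. Let $E$ be a polygon in the interior of $D_0$ which is symmetric about an oblique axis $\beta_0$ and has no side parallel to a coordinate axis. For every $r>0$ there is $c>0$ such that the following holds for sufficiently small $\Delta$ and*
$$\delta=c\,\Delta^{4/3}\ell_\Delta^{-2/3}.$$
*By adding and removing discs of total perimeter at most $r$, one can turn $E$ into a set symmetric about $\beta_0$, and the rotation of $E$ by $\delta$ into a set symmetric about $\beta_0+\delta$, so that the laws of the data under the two indicator functions have variational distance at most $1/4$.*

If $E$ has a unique axis and $r$ is small, both indicators lie in a fixed class $\mathcal F(L,\kappa)$ by (7). The minimax risk over the binary images in this class is thus between the orders $\Delta^{4/3}\ell_\Delta^{-2/3}$ and $\Delta^{4/3}$.

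## 4. Axes close to those of the pixel grid

An object is often nearly aligned with the detector. In the application of Bissantz, Holzmann and Pawlak (2010), for instance, the estimated axes were close to the coordinate axes. We now ask how good the alignment must be in order to affect the rate. Fix a grid axis $\alpha$, and let $\mathcal F_\gamma(L,\kappa)$ consist of those $f\in\mathcal F(L,\kappa)$ with $d(\beta^*,\alpha)\le\gamma$.

**Theorem 4.** *Let the noise be Gaussian with known $\sigma$, let $L>0$, and let $0<\kappa\le\kappa_0(L,\rho_0)$. For sufficiently small $\Delta$, uniformly in $0<\gamma\le\pi/2$,*
$$\inf_{\hat\beta}\sup_{f\in\mathcal F_\gamma(L,\kappa)}E_f\,d(\hat\beta,\beta^*)\asymp\min\Bigl\{\gamma,\ \Delta^{3/2}\ell_\Delta^{1/4}+\Delta\min(\gamma,\Delta)^{1/3}\Bigr\}.$$

There are four regimes.

| Misalignment | Order of the minimax risk |
|---|---|
| $\gamma\le\Delta^{3/2}\ell_\Delta^{1/4}$ | $\gamma$ |
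| $\Delta^{3/2}\ell_\Delta^{1/4}\le\gamma\le\Delta^{3/2}\ell_\Delta^{3/4}$ | $\Delta^{3/2}\ell_\Delta^{1/4}$ |
| $\Delta^{3/2}\ell_\Delta^{3/4}\le\gamma\le\Delta$ | $\Delta\gamma^{1/3}$ |
| $\gamma\ge\Delta$ | $\Delta^{4/3}$ |

Alignment therefore improves the rate only if, across the whole field of view, the axis deviates from the grid axis by a vanishing fraction of a pixel. In the two middle regimes, our estimator first finds the edges by thresholding and then compares mirror-image pixels near them.

## 5. Conclusions

For pixel-integrated images with edges, the error in estimating the reflection axis can be reduced from order $\Delta$ to order $\Delta^{4/3}$. A tapered Zernike contrast attains this rate. For oblique axes and Gaussian noise, no procedure does better in the local minimax sense.

Theorem 1 requires edges, so it does not improve the rate for a smooth point spread function. For binary images, a factor $\ell_\Delta^{2/3}$ remains between our bounds. Further, the lower bounds concern a fixed grid. We leave open what can be gained by rotating the grid at random, or adaptively between several exposures.

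## Appendix: Technical details

Throughout, $\Delta$ is sufficiently small. Let $Y$ equal $Z_\Pi$ on each observed pixel and zero elsewhere, and write $Y=Pf+\xi$. Then
$$\operatorname{Var}\langle\xi,g\rangle\le\sigma^2\Delta^2\|g\|^2 .$$
For Gaussian noise, Pinsker's inequality bounds the variational distance between the laws under $f_0$ and $f_1$ by
$$\|P(f_0-f_1)\|/(2\sigma\Delta). \tag{11}$$

### A.1. Proof of Theorem 1

We have $N\to\infty$, $N\Delta\to0$ and $N^3\Delta^2\le C$. Put
$$\varphi_{pq}=n_p^{-1/2}\chi V_{pq},\qquad Tg=\sum_{p\le N}\lambda_p\sum_q\langle g,\varphi_{pq}\rangle\varphi_{pq}.$$
The operator $T$ is real and self-adjoint, and it commutes with rotations and reflections. Hence $B_t=R_t\tau_{\beta^*}T$ is self-adjoint, and
$$\hat M_N(\beta^*+t/2)=2\langle Y,TY\rangle-2\langle Y,B_tY\rangle .$$
So $\hat\beta_N=\beta^*+\hat t/2$ modulo $\pi$, where $\hat t$ maximizes $\langle Y,B_tY\rangle$ over $[-\pi,\pi]$. With $b=Pf-f$ we decompose
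$$\langle Y,B_tY\rangle=\langle f,B_tf\rangle+U(t),\qquad U(t)=2\langle b+\xi,B_tf\rangle+\langle b+\xi,B_t(b+\xi)\rangle .$$

*Step 1: the deterministic part.* Let $n=\lfloor N/2\rfloor$. Since $B_tf=R_tTf$ and $\lambda_p\ge1/4$ for $p\le n$,
$$m(t):=\langle f,B_0f\rangle-\langle f,B_tf\rangle=\tfrac12\langle f-R_tf,T(f-R_tf)\rangle\ge\tfrac18\|S_n(f-R_tf)\|^2 .$$
By (1) and (4) with $h=1/n$, we have $\|f-S_nf\|^2\le C/N$. Therefore, with $t_0=C'/N$ and $C'$ large,
$$\|S_n(f-R_tf)\|^2\ge\kappa|t|-C/N\ge\kappa|t|/2,\qquad t_0\le|t|\le\pi .$$
For $0<|t|<t_0$, let $j=\lceil t_0/|t|\rceil$, so that $t_0\le j|t|\le2t_0$. The triangle inequality gives
$$\|S_n(f-R_tf)\|^2\ge j^{-2}\|S_n(f-R_{jt}f)\|^2\ge\kappa t^2/(4t_0).$$
Thus
$$m(t)\ge c\min(Nt^2,|t|),\qquad|t|\le\pi. \tag{12}$$

*Step 2: the remainder.* Let $\omega=\sigma\Delta\sqrt N+\Delta^2N^2$. We claim that, uniformly in $t$,
$$\bigl(E|U^{(\nu)}(t)|^2\bigr)^{1/2}\le CN^{\nu-1}\omega,\qquad\nu=1,2. \tag{13}$$
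Write $B$ for the $\nu$th derivative of $B_t$. It has the form
$$Bg=\sum_{p\le N}\sum_qc_{pq}\langle g,\varphi_{pq}\rangle\varphi_{p,-q},\qquad|c_{pq}|\le|q|^\nu .$$
Its norm is at most $N^\nu$ and its rank is at most $3N^2$. By (6), $\|b\|_1+\|b\|^2\le C\Delta$, and clearly $Pb=0$. By (1) and (6), every polynomial $g$ of degree at most $N$ satisfies
$$\|(I-P)(\chi g)\|\le C\Delta N\|g\|_{L_2(D)}. \tag{14}$$
There are five terms to bound.

(i) We have $Bf=\chi(-\partial_\theta)^\nu R_tC_Nf$. Apply (2), then Bernstein's inequality $\nu$ times on circles, and then Bernstein's inequality on segments of length $2(1-\rho_1)$ centered in $D_1$. This gives $\|\nabla Bf\|_\infty\le CN^{\nu+1}$. Hence
$$|\langle b,Bf\rangle|=|\langle b,(I-P)Bf\rangle|\le C\Delta^2N^{\nu+1}.$$

(ii) Since $|q|\le(\pi/2)N|1-e^{iq/N}|$ for $|q|\le N$, (3) yields
$$\|Bf\|^2\le CN^{2\nu}\|f-R_{1/N}f\|^2\le CN^{2\nu-1}.$$
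So $\langle\xi,Bf\rangle$ has mean zero and standard deviation at most $C\sigma\Delta N^{\nu-1/2}$.

(iii) Duality and (14) give $\|S_N(\chi b)\|\le C\Delta N\|b\|$. Hence
$$|\langle b,Bb\rangle|\le N^\nu\|S_N(\chi b)\|^2\le C\Delta^3N^{\nu+2}\le C\Delta^2N^{\nu+1}.$$

(iv) The variable $\langle\xi,Bb\rangle$ has mean zero and standard deviation at most
$$C\sigma\Delta^{3/2}N^\nu\le C\sigma\Delta N^{\nu-1/2}.$$

(v) By the fourth moment condition, the standard deviation of $\langle\xi,B\xi\rangle$ is at most
$$C\sigma^2\Delta^2\|B\|_{\mathrm{HS}}\le C\Delta^2N^{\nu+1}.$$
All pixels meeting $D_1$ are observed, so its mean is $\sigma^2\Delta^2\sum c_{pq}\langle P\varphi_{p,-q},\varphi_{pq}\rangle$. Only $q\ne0$ contributes, and then $\varphi_{p,-q}\perp\varphi_{pq}$. Therefore, by (14),
$$|\langle P\varphi_{p,-q},\varphi_{pq}\rangle|=|\langle(I-P)\varphi_{p,-q},(I-P)\varphi_{pq}\rangle|\le C\Delta^2N^2 .$$
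The mean is thus at most $C\Delta^4N^{\nu+4}\le C\Delta^2N^{\nu+1}$ in modulus. This proves (13).

*Step 3: conclusion.* By definition, $m(\hat t)\le U(\hat t)-U(0)$. If $|\hat t|\le1/N$, then (12) gives
$$|\hat t|\le\frac CN\sup_{|t|\le1/N}|U'(t)|\le\frac CN\Bigl(|U'(0)|+\int_{-1/N}^{1/N}|U''|\Bigr).$$
If $|\hat t|>1/N$, then (12) and the Cauchy–Schwarz inequality give $|\hat t|\le C\int_{-\pi}^\pi|U'|^2$. By (13),
$$E|\hat t|\le C(\omega/N+\omega^2).$$
Since $\omega\asymp\sigma^{4/3}\Delta^{2/3}$ and $\sigma$ is bounded, (9) follows. ∎

### A.2. Moving mass between pixels

For a pixel side $e$, let $\Pi_e^+$ be the adjacent pixel to the right or above, and let $\Pi_e^-$ be the other one. A *flow* is a finitely supported family of real numbers $(w_e)$. For each $e$ it adds the mass $w_e$ to $\Pi^+_e$ and subtracts it from $\Pi^-_e$.

Let $h=2^J\Delta$ with $J\ge0$. Group the pixels into nested partitions $\mathcal Q_0,\dots,\mathcal Q_J$, where $\mathcal Q_j$ consists of squares of width $2^j\Delta$. We call the members of $\mathcal Q_J$ *blocks*, and write $P_h$ for averaging over blocks.

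**Lemma 1.** *Let $\|f_0\|_*\le L$, $0<\delta\le\Delta/2$ and $u=f_0-R_\delta f_0$. Then*
$$\|P_hu\|^2\le8L^2\delta^2/h. \tag{15}$$
*Suppose that $u$ vanishes outside $n$ blocks. Then there is a flow inside these blocks whose net contribution to each pixel $\Pi$ is $\int_\Pi(u-P_hu)$, and which satisfies*
$$\max_e|w_e|\le48L\delta h,\qquad\sum_e|w_e|\le\frac{4L\delta h}{\Delta},\qquad\sum_e|w_e|^{1/2}\le\frac{2Jh}{\Delta}(2nL\delta)^{1/2}. \tag{16}$$

*Proof.* The rotation moves points of $D$ by at most $\delta$. For a square $Q$ of width $s\ge\Delta$, the function $1_Q-R_{-\delta}1_Q$ therefore vanishes on $D$ outside the $\delta$-neighborhood of $\partial Q$. This neighborhood has area at most $8s\delta$, so $|\int_Qu|\le8Ls\delta$. In particular $\|P_hu\|_\infty\le8L\delta/h$. Since $\|u\|_1\le L\delta$, we obtain (15).

Let $m_Q=\int_Q(u-P_hu)$. It vanishes for blocks, and for each $j$,
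$$\max_{Q\in\mathcal Q_j}|m_Q|\le16L\delta2^j\Delta,\qquad\sum_{Q\in\mathcal Q_j}|m_Q|\le2L\delta .$$
For $j<J$ and $Q\in\mathcal Q_j$, send the signed mass $m_Q$ from the lower left pixel of the parent of $Q$ to the lower left pixel of $Q$. Move first horizontally and then vertically. Let $w$ be the sum of these flows. The mass of a square is the sum of the masses of its children, so the contributions to a pixel $\Pi$ telescope to $m_\Pi$.

A path of level $j$ crosses at most $2^{j+1}$ sides, and each side is crossed by at most three paths of each level. Summing over $j$ gives the first two bounds in (16). At most $n4^{J-j}$ of the masses of level $j$ are nonzero. Subadditivity of the square root and the Cauchy–Schwarz inequality then give
$$\sum_e|w_e|^{1/2}\le\sum_{j<J}2^{j+1}\bigl(n4^{J-j}\cdot2L\delta\bigr)^{1/2},$$
which is the third bound. ∎

The second lemma realizes this flow by a symmetric function.

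**Lemma 2.** *In the setting of Lemma 1, let $f_0$ be symmetric about $\beta_0$, and put $\tau=\tau_{\beta_0+\delta}$. Suppose that for each $e$ with $w_e\ne0$ there is a pixel $\Pi_e'$ whose mirror image $\tau\Pi'_e$ meets both $\Pi_e^+$ and $\Pi_e^-$ in area at least $a>0$. Then there is a $\tau$-invariant function $f_1$ with*
$$\|f_1-R_\delta f_0\|_*\le448L\delta h/a,\qquad P(f_0-f_1)=P_hu .$$
*The difference $f_1-R_\delta f_0$ is supported in the $n$ blocks and their mirror images.*

*Proof.* Put
$$K_e^\pm=\Pi_e^\pm\cap\tau\Pi_e',\qquad \psi_e=\frac{1_{K_e^+}}{|K_e^+|}-\frac{1_{K_e^-}}{|K_e^-|}.$$
The function $\tau\psi_e$ is supported in the single pixel $\Pi'_e$ and has integral zero, so $P\tau\psi_e=0$. Thus $\psi_e+\tau\psi_e$ is $\tau$-invariant. Its integral is $\pm1$ over $\Pi_e^\pm$ and zero over every other pixel.

It follows that $g=\sum_ew_e(\psi_e+\tau\psi_e)$ satisfies $Pg=Pu-P_hu$. Set $f_1=R_\delta f_0+g$. The sets $K_e^\pm$ are convex subsets of pixels, so their perimeters are at most $4\Delta$. Hence
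$$\mathrm{TV}(g)\le\frac{16\Delta}{a}\sum_e|w_e|,\qquad\|g\|_\infty\le\frac8a\max_e|w_e| .$$
Now apply (16). ∎

By (11) and (15), whenever $P(f_0-f_1)=P_hu$, the variational distance is at most
$$\frac{\sqrt2L\delta}{\sigma\Delta\sqrt h}. \tag{17}$$

### A.3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $s=\frac12\min(|\sin2\beta_0|,|\cos2\beta_0|)$, which is positive. The reflected grid consists of two families of parallel lines with spacing $\Delta$. For small $\delta$, both families meet every pixel side at an angle whose sine is at least $s$.

On a side $e$, the points within $\eta\Delta$ of a reflected grid line therefore have total length at most $4\eta\Delta/s$. Those within $\eta\Delta$ of an endpoint have length $2\eta\Delta$. For $\eta=s/8$, some point of $e$ remains. The disc of radius $\eta\Delta$ around this point lies in $\Pi_e^+\cup\Pi_e^-$ and in a single reflected pixel. So Lemma 2 applies with $a=\pi\eta^2\Delta^2/2$.

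Choose $h=2^J\Delta$ within a factor two of $(\Delta/\sigma)^{2/3}$. Then $h\to0$, so $f_1$ vanishes outside $D_0$. For $\delta=c\sigma^{2/3}\Delta^{4/3}$, both $\delta h/a$ and (17) are bounded by a constant times $c$. Taking $c$ small proves the first assertion. The second follows because, under the stated bound on the variational distance, the error probabilities of any test sum to at least $3/4$. ∎

*Proof of Corollary 1.* The set $\{\kappa(g)>0\}$ is open by (7). To see that it is dense, consider $g+\varepsilon1_{E_*}$. For all but at most one $\varepsilon$, this function has an edge. For all but at most one $\varepsilon$, its integral against $x_1$ is nonzero, which excludes invariance under a nontrivial rotation. Remark 2 and Theorem 1 give the first assertion.

For the second, choose $a_m'$ with $a_m=o(a_m')$ and $a_m'=o(\Delta^{4/3})$. The set in question is contained in $\bigcup_n\mathcal A_n$, where
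$$\mathcal A_n=\bigl\{(\beta,g):P_{R_\beta g}\bigl(d(\hat\beta_m,\beta)>a_m'\bigr)\le1/4\text{ for all }m\ge n\bigr\}.$$
By (11) and Fatou's lemma, these probabilities are lower semicontinuous on $\mathcal X$. So $\mathcal A_n$ is closed.

Every open set contains a point $(\beta_0,g_0)$ with $\beta_0$ oblique and $g_0$ supported in the interior of $D_0$. For small $r$ and all large $m$, it also contains the corresponding alternative from Theorem 2. Since $a_m'<\delta/2$ eventually, these two points cannot both belong to $\mathcal A_n$. Hence $\mathcal A_n$ is nowhere dense. ∎

### A.4. Proof of Theorem 3

Let $\tau=\tau_{\beta_0}$, and apply Lemma 1 to $1_E$ with $h\asymp\Delta^{2/3}\ell_\Delta^{-4/3}$. Here $u$ is supported within distance $\delta$ of $\partial E$, so $n\le C/h$. Also $J\le C\ell_\Delta$ and $\delta h\le Cc\Delta^2\ell_\Delta^{-2}$, with $c$ the constant in $\delta$. Thus (17) is at most $Cc$, and
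$$\max_e|w_e|=o(\Delta^2),\qquad\sum_e|w_e|^{1/2}\le C\sqrt c. \tag{18}$$

For the sides with $w_e\ne0$, we successively choose discs $G_e$ of radius $\eta\Delta$, centered on $e$, such that:

- $G_e\subset\Pi_e^+\cup\Pi_e^-$, and $\tau G_e$ lies in a single pixel;
- $G_e$ does not meet $\partial E$;
- all the discs $G_e$ and $\tau G_e$ are disjoint.

This is possible for a small fixed $\eta$. Indeed, the center must stay away from the endpoints of $e$, from the reflected grid lines, from the sides of $E$ and from the axis. All these lines are transversal to $e$, at angles independent of $\Delta$. The center must also stay away from a bounded number of previously chosen discs and their mirror images. Altogether, a length of at most $C\eta\Delta$ is excluded.

Let $H_e^\pm\subset\Pi_e^\pm$ be the discs of area $|w_e|$ whose centers lie at distance $\eta\Delta/2$ from the center of $G_e$, along the normal to $e$. By (18), their radii are below $\eta\Delta/4$. Let $s_e=-1$ if $G_e\subset E$, and $s_e=1$ otherwise. Put $(H_e^1,H_e^0)=(H_e^+,H_e^-)$ if $s_ew_e>0$, and reverse the order otherwise. The functions
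$$F_i=1_E+\sum_es_e\bigl(1_{H_e^i}+1_{\tau H_e^i}\bigr),\qquad i=0,1,$$
are $\tau$-invariant indicators. We take $f_0=F_0$ and $f_1=R_\delta F_1$.

Since $\delta<\eta\Delta/4$, the rotation leaves every small disc inside its pixel. The discs $\tau H_e^0$ and $\tau H_e^1$ have equal areas and lie in the same pixel, so they cancel in $P(f_1-f_0)$. The remaining discs contribute $\pm w_e$ to $\Pi_e^\pm$. Hence
$$P(f_1-f_0)=-Pu+(Pu-P_hu)=-P_hu,$$
and (17) bounds the variational distance. In each image the discs have total perimeter $4\sqrt\pi\sum_e|w_e|^{1/2}$. By (18), a small $c$ completes the proof. ∎

### A.5. Proof of Theorem 4

By (4) and the triangle inequality, every $f\in\mathcal F(L,\kappa)$ satisfies
$$\|f_h-R_tf_h\|^2\ge\kappa|t|/4,\qquad32L^2h/\kappa\le|t|\le\pi. \tag{19}$$

**Upper bound.** The constant estimator $\alpha$ has risk at most $\gamma$, and Theorem 1 covers $\gamma>\Delta$. Let therefore $\gamma\le\Delta$, and put
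$$h=\max\bigl(\gamma^{2/3},\,C_1\Delta\ell_\Delta^{1/2}\bigr),$$
with $C_1$ large. It suffices to attain a risk of order $\Delta\sqrt h$. Write $\beta^*=\alpha+t/2$. Then $|t|\le2\gamma$ and $\tau_\alpha f=R_{-t}f$.

Let $v=\partial_\theta f_h$. By (4), $\|v\|_1\le L$ and $\|v\|_\infty\le C/h$. Since $\|f_h-R_sf_h\|\le|s|\,\|v\|$, (19) gives $\|v\|^2\ge c_1/h$. With $\Lambda=c_1/(6Lh)$ we have $\int_{|v|\le3\Lambda}v^2\le c_1/(2h)$. Consequently
$$\int_{|v|>3\Lambda}|v|\ge2c_2 \tag{20}$$
for a constant $c_2>0$ which does not depend on $f$.

By adding and subtracting an independent copy of $\xi$, we obtain two independent data sets $Y_1,Y_2$ with noise level $\sqrt2\sigma$. On $D_1$ put $\hat v_i=\partial_\theta(k_h*Y_i)$. Then $\hat v_i(x)=\langle Y_i,K_x\rangle$ for a kernel with $\|K_x\|+\|\nabla K_x\|_1\le Ch^{-2}$. The bias is $\langle f,PK_x-K_x\rangle$. By (6), both the bias and the standard deviation are at most $C\Delta/h^2$.

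For large $C_1$, the Gaussian tail bound gives $P_f(|\hat v_1(x)-v(x)|>\Lambda)\le\Delta^4$. By Markov's inequality, the set of such $x\in D_1$ has area at most $\Delta^2$, except on an event of probability at most $\pi\Delta^2$. We condition on $Y_1$ outside this event.

Let $\zeta=\operatorname{sign}(\hat v_1)1\{|\hat v_1|>2\Lambda\}$ on $D_1$, and $\zeta=0$ elsewhere. Then
$$\|\zeta\|_1\le L/\Lambda+\Delta^2\le Ch,$$
and by (20),
$$W:=\langle\zeta,v\rangle\ge2c_2-C\Delta^2/h\ge c_2 .$$
The function $\psi=k_h*\zeta$ satisfies $\|\psi\|\le C\sqrt h$ and $\|\nabla\psi\|_\infty\le C/h$. Define
$$\hat W=\langle\zeta,\hat v_2\rangle,\qquad\hat H=\langle\tau_\alpha Y_2-Y_2,\psi\rangle,$$
and let $\hat t$ be the projection of $\hat H/\max(\hat W,c_2)$ onto $[-2\gamma,2\gamma]$.

The pointwise bounds on $\hat v_2$ give $E|\hat W-W|\le C\Delta/h$. The standard deviation of $\hat H$ is at most $C\Delta\sqrt h$. Since $P$ commutes with $\tau_\alpha$, (3), (4) and (6) yield
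$$\begin{aligned}E\hat H&=\langle R_{-t}f-f,P\psi\rangle\\&=\langle R_{-t}f_h-f_h,\zeta\rangle+O(\gamma\Delta/h)\\&=tW+O(\gamma^2/h)+O(\gamma\Delta/h).\end{aligned}$$
Moreover,
$$c_2|\hat t-t|\le|\hat H-tW|+|t|\,|\hat W-W| .$$
Including the exceptional event, we obtain
$$E|\hat t-t|\le C(\Delta\sqrt h+\gamma\Delta/h+\Delta^2)\le C\Delta\sqrt h .$$
Averaging $\hat t$ over the auxiliary noise gives a nonrandomized estimator with the same bound.

**Lower bound from the grid.** Let $\Delta^{3/2}\le\gamma\le\Delta/10$, and put $\delta=c\Delta\gamma^{1/3}$, so that $\delta\le c\gamma$. Choose $h=2^J\Delta$ in $(\gamma^{2/3}/2,\gamma^{2/3}]$. Let $f_0$ be the multiple of $R_{\alpha+\gamma/2-\delta}1_{E_*}$ with norm $L/2$. In Lemma 2 we then have $\tau=R_\gamma\tau_\alpha$. The reflected pixels are therefore the pixels rotated by $\gamma$.

Every pixel adjacent to a side with $w_e\ne0$ is at distance at least $\rho_0/20$ from both coordinate axes. Suppose that $e$ is vertical; the horizontal case is the same. Rotation by $-\gamma$ changes the first coordinate of $x$ by $x_2\sin\gamma+O(\gamma^2)$. On the two pixels adjacent to $e$, this change has constant sign and modulus at least $\eta\gamma$, where $\eta=\rho_0/40$.

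Let $\Pi$ be the one of these two pixels toward which the points of $e$ move. No point moves by more than $\gamma\le\Delta/10$. Hence the rotation by $-\gamma$ maps the following two sets into $\Pi$: the concentric square of width $\Delta/2$ in $\Pi$, and the rectangle of width $\eta\gamma$ along the middle half of $e$ in the other pixel. So Lemma 2 applies with $a=\eta\gamma\Delta/2$.

Both $\delta h/a$ and (17) are at most $Cc$. For small $c$ and $\kappa_0$, (7) shows that $f_0,f_1\in\mathcal F_\gamma(L,\kappa)$, and the risk is at least $3\delta/16$. The classes increase with $\gamma$. We have thus proved a lower bound of order $\Delta\min(\gamma,\Delta)^{1/3}$ for all $\gamma\ge\Delta^{3/2}$.

**Lower bound from undetectable edges.** It remains to prove a lower bound of order $\min(\gamma,\Delta^{3/2}\ell_\Delta^{1/4})$. Put
$$h=c_3\Delta\ell_\Delta^{1/2},\qquad\delta=\min(\gamma,c\Delta\sqrt h),\qquad g_0=k_h*1_{E_*}.$$
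By (19), there are constants $c_0>0$ and $K\ge1$ such that $\|g_0-R_tg_0\|^2\ge c_0|t|$ for $Kh\le|t|\le\pi$.

Choose $n\asymp h^{-2}$ points, at mutual distances at least $10Kh$, in the sector
$$\rho_0/10\le\rho\le3\rho_0/10,\qquad\pi/4\le\theta\le3\pi/4 .$$
Let $b_j$ be the indicator of the disc of radius $h$ around the $j$th point together with its image under $\tau_0$. With independent Bernoulli variables $X_j$ of mean $h$, set
$$g=g_0+\sum_jX_jb_j .$$

With probability tending to one, $nh/2\le\sum_jX_j\le2nh$. On this event $\|g\|_*\le C$. For $|t|\le Kh$, a rotated disc meets no other disc, and it differs from its original in an area of order at least $h|t|$. The discs together therefore contribute at least a constant times $|t|$ to $\|g-R_tg\|^2$. They lie in an annulus disjoint from the one supporting $g_0$, so the two contributions add. Hence $\kappa(g)$ is bounded below. These constants depend only on $\rho_0$.

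For suitable $c_4$ and $\kappa_0$, the two random images $c_4LR_\alpha g$ and $c_4LR_{\alpha+\delta}g$ thus belong to $\mathcal F_\gamma(L,\kappa)$ with probability $1-o(1)$. We compare the resulting mixture laws of the data.

First replace $R_{\alpha+\delta}g_0$ by $R_\alpha g_0$ in the second image. By (4) and (11), this changes its law by at most $C\delta/(\Delta\sqrt h)\le1/8$ in variational distance, if $c$ is small.

Now subtract the common term and divide by $\sigma$. Since $\Delta+\delta=o(h)$, the data split into pure noise and $n$ independent groups of pixels, one for each $j$. Under hypothesis $i$, a group has density $(1-h)\phi+h\phi(\cdot-\mu_i)$, where $\phi$ is the standard normal density. For small $c_3$,
$$|\mu_i|^2\le Ch^2/\Delta^2\le\ell_\Delta/8,\qquad|\mu_0-\mu_1|^2\le Ch\delta/\Delta^2\le C\Delta^{1/2}\ell_\Delta .$$
The $\chi^2$-divergence between the two densities is at most
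$$\frac{h^2}{1-h}\Bigl(e^{|\mu_0|^2}+e^{|\mu_1|^2}-2e^{\mu_0\cdot\mu_1}\Bigr)\le Ch^2\Delta^{-1/8}\ell_\Delta^{1/2}|\mu_0-\mu_1|\le Ch^2\Delta^{1/8}\ell_\Delta .$$
Summing over the $n\le Ch^{-2}$ groups shows that the Kullback–Leibler divergence tends to zero.

After conditioning both priors on the event above, the two mixtures have variational distance at most $1/8+o(1)\le1/4$. Their axes differ by $\delta$, so the minimax risk is at least $3\delta/16$. Together with the preceding bounds, this proves the theorem. ∎
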